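# COLOURFUL LINEAR PROGRAMMING WITHOUT ROUNDING

Claude

*Autonomous unpublished manuscript*

We give short proofs of the two main results of Bárány and Onn on colourful linear programming. The first concerns $d+1$ finite sets in $\mathbb Q^d$, called *colours*, whose points have norms between 1 and 2 and whose convex hulls all contain the ball of radius $\rho>0$ about the origin. It says that a colourful set with the origin in its convex hull can be found deterministically in time polynomial in $1/\rho$ and the bit size $L$ of the input. Our algorithm alternates an orthogonal projection with a ratio test. It never rounds, does not need to know $\rho$, and stops with an exact solution after $O(L/\rho^2)$ iterations. The second result says that for $d$ colours in $\mathbb Q^d$, each with the origin in its convex hull, it is strongly $\mathcal{NP}$-complete to decide whether such a colourful set exists. Our reduction uses only the coordinates $0,\pm1$ and is verified by a single equation.

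**1. Introduction.** By Carathéodory's theorem, $d+1$ points suffice to witness that the origin lies in the convex hull of a subset of $\mathbb R^d$. Bárány (1982) discovered that the witnesses can be drawn from $d+1$ different sets. Call finite sets $S_1,\dots,S_k\subset\mathbb R^d$ *colours*, and call a choice $T=\{t_1,\dots,t_k\}$ with $t_i\in S_i$ a *colourful set*. We regard $T$ as an indexed family, so a point may occur in it more than once.

**THEOREM 1.1. COLOURFUL CARATHÉODORY'S THEOREM.** *If $S_0,\dots,S_d\subset\mathbb R^d$ and $0\in\operatorname{conv}(S_i)$ for every $i$, then $0\in\operatorname{conv}(T)$ for some colourful set $T$.*

This theorem, which we shall not use, led Bárány and Onn (1997) to the following problem. We place the target point at the origin.

**Colourful linear programming problem.** For colours $S_1,\dots,S_k\subset\mathbb Q^d$, find a colourful set $T$ with $0\in\operatorname{conv}(T)$, or report that none exists.

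Their main results are an algorithm (their Theorem 4.4) and a contrasting hardness statement (their Theorem 6.1). In this article we reprove both in full. We use only elementary linear algebra, including the polynomiality of Gaussian elimination, and the $\mathcal{NP}$-completeness of 3-satisfiability. In §2 we describe an algorithm and count its arithmetic operations. In §3 we show that it solves rational instances exactly, and in §4 we prove the hardness statement. We close with a short discussion.

Here are the results in more detail. A colour is *normalized* if $1\le|s|\le2$ for each of its points $s$, and $B(0,\rho)$ is the Euclidean ball of radius $\rho$ about the origin. The first two results concern $d+1$ normalized colours in dimension $d$, each containing $B(0,\rho)$ in its convex hull, where $\rho>0$.

- **Theorem 2.2.** For real colours of at most $n$ points each and $0<\epsilon\le1$, a colourful set whose convex hull comes within $\epsilon$ of $0$ can be found with $O((nd+d^3)\rho^{-2}\log(2/\epsilon))$ arithmetic operations.

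- **Theorem 3.1.** For rational colours of bit size $L$, a colourful set with $0$ in its convex hull can be found deterministically in time polynomial in $L$ and $1/\rho$.

Theorem 3.1 is Theorem 4.4 of Bárány and Onn. The two statements together also give, for our algorithm, the approximation bounds that their Theorems 3.1 and 4.3 give for theirs. The improvement from their $d^4$ to $d^3$ was first made by Deza, Huang, Stephen, and Terlaky (2008). The third result is their Theorem 6.1, with some extra restrictions on the input.

- **Theorem 4.1.** For $d$ colours in $\mathbb Q^d$, each with $0$ in its convex hull, the decision problem is strongly $\mathcal{NP}$-complete, even when every colour has at most six points and all coordinates are $0,\pm1$.

The original proof of Theorem 3.1 maintains a *convex* combination of a colourful set. It improves this point by a step of von Neumann's algorithm and then returns it to the boundary of the simplex, distinguishing several cases. The step is not linear in the current point, and the coefficients are rounded to keep their size under control. This calls for an error analysis, and two further estimates are used to set the precision and to pass to an exact solution. One can avoid the rounding by computing nearest points exactly, but that imports the polynomial solvability of convex quadratic programming (Kozlov, Tarasov, and Khachiyan 1979).

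We maintain a *nonnegative* combination instead. The improving step then becomes a *linear* map that depends only on one input point. Bit sizes therefore grow additively, and nothing has to be rounded. The combination tends to zero while the sum of its coefficients never decreases, and Cramer's rule shows that this cannot go on for long.

The individual steps are known. The exchange of a point of an unused colour comes from Bárány (1982) and Bárány and Onn (1997). The projection step was used by Dunagan and Vempala (2008). The closest precedent for our analysis is due to Dadush, Végh, and Zambelli (2020, §2). For a single colour, they observed that this step contracts geometrically, never decreases a coefficient, and leads to an exact solution. Their iterates use all the input points, and so are not colourful. The ratio test is that of the simplex method. Meunier and Sarrabezolles (2018) applied it to the colourful problem, with a bound in terms of subdeterminants, and Gutman (2018) combined a similar support reduction with von Neumann's algorithm. Our contribution is a combination of these steps that stays colourful and runs in exact arithmetic, together with the shorter reduction of §4.

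Hajiaghayi (2026) has recently given a Las Vegas algorithm that runs in expected polynomial time on all rational instances of Theorem 1.1, with no assumption on $\rho$. It relies on approximating mixed volumes and on sampling. Being randomized, it does not contain Theorem 3.1, and we do not know the answer to the deterministic form of the question that Bárány and Onn asked.

**QUESTION 1.2.** Can the colourful set of Theorem 1.1 be found in deterministic polynomial time for all rational colours?

**2. A pivoting algorithm and its arithmetic complexity.** In this section and the next, $S_0,\dots,S_d\subset\mathbb R^d$ are normalized colours with $B(0,\rho)\subset\operatorname{conv}(S_i)$ for all $i$, where $\rho>0$. Note that this forces $\rho\le2$.

The algorithm keeps a colourful set $T=\{t_0,\dots,t_d\}$ and a nonnegative vector $\lambda=(\lambda_0,\dots,\lambda_d)$. We call $t_j$ *active* if $\lambda_j>0$, and we always write
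$$x=\sum_{j=0}^d\lambda_jt_j,\qquad w=\sum_{j=0}^d\lambda_j .$$

**Algorithm.**

- *Initialization.* Start from any colourful set $T$ and from $\lambda=(1,0,\dots,0)$.

- *Iteration.*

  (1) Take an index $i$ with $\lambda_i=0$. Replace $t_i$ by a point of $S_i$ whose inner product with $x$ is smallest, and set $\lambda_i:=-\langle x,t_i\rangle/|t_i|^2$.

  (2) If the active points are linearly dependent, find a nontrivial relation $\sum_j\mu_jt_j=0$ among them, with its sign chosen so that $\sum_j\mu_j\ge0$. If $\mu\ge0$, stop and output $T$. Otherwise set $\lambda:=\lambda+\theta\mu$, where $\theta=\min\{-\lambda_j/\mu_j:\mu_j<0\}$.

In Step 2 we put $\mu_j=0$ when $t_j$ is not active. If the algorithm stops, then dividing $\mu$ by $\sum_j\mu_j>0$ shows that $0\in\operatorname{conv}(T)$.

**PROPOSITION 2.1.** *The algorithm is well defined. If it completes $k\ge0$ iterations without stopping, then $\lambda\ge0$, the active points are linearly independent, and*
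$$w\ge1,\qquad |x|\le2e^{-k\rho^2/8}.$$

**PROOF.** This holds for $k=0$. Assume that it holds at the start of an iteration. By independence, at most $d$ points are active, so some $\lambda_i$ is zero. Also $x\ne0$, since $\lambda\neq0$.

The point $-\rho x/|x|$ lies in $\operatorname{conv}(S_i)$, so the new $t_i$ satisfies $\langle x,t_i\rangle\le-\rho|x|$. Hence Step 1 makes $\lambda_i$ positive and increases $w$. It replaces $x$ by its projection onto the hyperplane orthogonal to $t_i$,
$$x'=x-\frac{\langle x,t_i\rangle}{|t_i|^2}\,t_i, \tag{1}$$
and
$$|x'|^2=|x|^2-\frac{\langle x,t_i\rangle^2}{|t_i|^2}\le\Bigl(1-\frac{\rho^2}{4}\Bigr)|x|^2\le e^{-\rho^2/4}|x|^2 .$$

Step 2 leaves $x'$ unchanged, keeps $\lambda\ge0$, and does not decrease $w$. Only one point was added to an independent family, so a relation $\mu$ among the active points, if there is one, is unique up to scaling. The choice of $\theta$ deactivates a point with $\mu_j\ne0$ and activates none. The remaining active points are therefore independent. $\square$

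The approximation bound follows at once.

**THEOREM 2.2.** *Let $\rho>0$ and $0<\epsilon\le1$. Let $S_0,\dots,S_d\subset\mathbb R^d$ be normalized, with $|S_i|\le n$ and $B(0,\rho)\subset\operatorname{conv}(S_i)$ for all $i$. A colourful set whose convex hull contains a point of norm at most $\epsilon$ can be found with*
$$O\Bigl(\frac{nd+d^3}{\rho^2}\log\frac2\epsilon\Bigr)$$
*real arithmetic operations.*

**PROOF.** Run the algorithm until it stops or $|x|^2\le\epsilon^2w^2$. In the latter case $x/w\in\operatorname{conv}(T)$ is the required point. By Proposition 2.1, at most $\lceil8\rho^{-2}\ln(2/\epsilon)\rceil$ iterations are needed. Each costs $O(nd)$ operations for Step 1 and $O(d^3)$ for the Gaussian elimination in Step 2. $\square$

**3. Exact solution for rational data.** Now let the colours be rational. Their bit size $L$ is the total number of bits in the numerators and denominators of all coordinates of all points, listed colour by colour. In particular $d\le L$. We use the standard fact that Gaussian elimination solves a rational linear system, or finds a nontrivial relation among dependent rational vectors, in time polynomial in the bit size (Schrijver 1986, Chapter 3). Fractions are kept in lowest terms.

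**THEOREM 3.1.** *Let $\rho>0$, and let $S_0,\dots,S_d\subset\mathbb Q^d$ be normalized colours of bit size $L$ with $B(0,\rho)\subset\operatorname{conv}(S_i)$ for all $i$. The algorithm outputs a colourful set $T$ with $0\in\operatorname{conv}(T)$ after at most $1+17L/\rho^2$ iterations. Its running time on a Turing machine is polynomial in $L$ and $1/\rho$.*

**PROOF.** Let $q\le2^L$ be the product of the denominators of all input coordinates. Suppose that $k$ iterations have been completed without stopping.

We first bound $k$. The $r\le d$ active points are independent, so their restrictions to some $r$ coordinates form the columns of a nonsingular matrix $A$. Each term in the expansion of $\det A$ is a product of distinct entries of the input. Hence $q\det A$ is a nonzero integer, and $|\det A|\ge2^{-L}$. Apply Cramer's rule to these $r$ coordinates of the equation $\sum_j\lambda_jt_j=x$. By Hadamard's inequality each numerator is at most $2^{d-1}|x|$ in absolute value, so $\lambda_j\le2^{L+d-1}|x|$. Proposition 2.1 now gives
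$$1\le w\le d\,2^{L+d-1}|x|\le2^{3L}e^{-k\rho^2/8}.$$
Thus $k\le(24\ln2)L/\rho^2<17L/\rho^2$.

It remains to bound the size of the numbers. The vector $z=qt_i$ is integral, $|z|^2\le2^{2L+2}$, and (1) can be written as
$$|z|^2x'=|z|^2x-\langle x,z\rangle z .$$
So if $Dx$ is integral, then $D|z|^2x'$ is integral. After $k$ iterations, therefore, the coordinates of $x$ have a common denominator of at most $2^{L+k(2L+2)}$, while $|x|\le2$. The active coefficients are the unique solution of $\sum_j\lambda_jt_j=x$, so their bit size is also polynomial in $k$ and $L$.

The next iteration computes inner products with $x$, performs one Gaussian elimination on input points, and makes one ratio test and update. It thus takes time polynomial in $k$ and $L$, and the theorem follows from the bound on $k$. $\square$

**4. Strong hardness with one colour fewer.** Like Bárány and Onn, we reduce from 3-satisfiability, which is $\mathcal{NP}$-complete (Garey and Johnson 1979), and we use one colour for each variable and each clause. From the proof of their Theorem 5.1 we also take the device of closing the colours under negation. Their reduction tests each clause in a separate coordinate and needs auxiliary points, whose unintended uses must then be ruled out. We test all clauses with a single sum.

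**THEOREM 4.1.** *For colours $S_1,\dots,S_d\subset\mathbb Q^d$ with $0\in\operatorname{conv}(S_i)$ for all $i$, deciding whether some colourful set has $0$ in its convex hull is strongly $\mathcal{NP}$-complete. This remains true if $S_i=-S_i\subset\{0,\pm1\}^d$ and $|S_i|\le6$ for all $i$.*

**PROOF.** If $0\in\operatorname{conv}(T)$, then by Carathéodory's theorem $0$ is a convex combination of affinely independent points of $T$. The coefficients are the unique solution of a linear system, so they have polynomial size. Hence the problem is in $\mathcal{NP}$.

Take a formula with $n$ variables and with clauses $C_1,\dots,C_m$ of three literals each, where $m\ge2$. Identify the $j$th variable with the unit vector $e_j\in\mathbb Q^n$ and its negation with $-e_j$. A truth assignment is then a vector $\sigma\in\{\pm1\}^n$. For a literal $\ell$, the inner product $\langle\sigma,\ell\rangle$ is $1$ if $\ell$ is true and $-1$ if it is false.

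Let $g_1,\dots,g_{m-1}$ be the unit vectors of $\mathbb Q^{m-1}$ and let $g_m=-(g_1+\dots+g_{m-1})$. Then $\sum_i\beta_ig_i=0$ exactly when all the $\beta_i$ are equal. In the space $\mathbb Q^n\times\mathbb Q\times\mathbb Q^{m-1}$, of dimension $d=n+m$, define
$$V_j=\{(e_j,1,0),\,(-e_j,1,0)\}\quad(1\le j\le n),\qquad U_i=\{(\ell,1,g_i):\ell\in C_i\}\quad(1\le i\le m).$$
The $d$ colours are the sets $V_j\cup-V_j$ and $U_i\cup-U_i$. They have the stated form, and each has $0$ in its convex hull.

Signs can be moved freely between vectors and their coefficients. So some colourful set has $0$ in its convex hull if and only if some choice
$$v_j=(\sigma_je_j,1,0)\in V_j\quad(1\le j\le n),\qquad u_i=(\ell_i,1,g_i)\in U_i\quad(1\le i\le m)$$
is linearly dependent. Such a choice amounts to an assignment $\sigma$ and one literal $\ell_i$ from each clause.

The $v_j$ form a basis of the subspace $H=\{(y,\langle\sigma,y\rangle,0):y\in\mathbb Q^n\}$. The choice is therefore dependent if and only if a nontrivial combination of the $u_i$ lies in $H$. The last block of coordinates forces the coefficients of such a combination to be equal. So the condition is that $\sum_iu_i=(\sum_i\ell_i,m,0)$ lies in $H$, that is,
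$$\sum_{i=1}^m\langle\sigma,\ell_i\rangle=m .$$
This holds exactly when every $\ell_i$ is true under $\sigma$. A dependent choice thus exists if and only if the formula is satisfiable. All coordinates are $0,\pm1$, so the hardness is strong. $\square$

**5. Discussion.** The ball $B(0,\rho)$ is used only to obtain $\langle x,t_i\rangle\le-\rho|x|$. If the colours are normalized and merely have $0$ in their convex hulls, we still have $\langle x,t_i\rangle\le0$, and can set $\lambda_i:=1$ in Step 1 instead. Each iteration then raises $w$ by at least 1 and $|x|^2$ by at most 4. After $k$ iterations without stopping, the point $x/w\in\operatorname{conv}(T)$ has norm at most $2/\sqrt{k+1}$. This recovers the bound of $\lceil4/\epsilon^2\rceil$ iterations that Bárány and Onn give for $\rho=0$.

For a single colour, Dadush, Végh, and Zambelli (2020) pass from a dependence on $1/\rho$ to a dependence on $\log(1/\rho)$ by stretching space along a direction in which the colour is thin. Different colours may be thin in different directions, and we do not know how to adapt this argument. Doing so would be a step towards Question 1.2.
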